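# A Metatheorem on Comparing Coherent Weak Memory Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many basic claims about a memory model concern all programs at once: that it is stronger than another model, that a compilation scheme is correct, or that race-free programs are robust. Existing tools for such claims either search executions up to a size bound, or reason about abstract relations that need not come from any execution.

We decide these questions exactly, over coherent execution graphs with any number of threads and locations. The stronger model may be any *positive* expression, built from standard relations by union, intersection, composition, inverse and transitive closure. The weaker model must be *forward*, i.e., forbid a regular set of cycles, or be RC11. Each of SC, TSO, PSO, RA, SRA, RC20, RC11, IMM, POWER and Armv8, without non-atomic or mixed-size accesses, may appear on either side. The problem is PSPACE-complete for bounded intersection width, and EXPSPACE-complete in general. We also prove that the cycles forbidden by a positive model form a regular language, so one can compute the strongest forward model that compiles correctly to given hardware. For positive models without dependencies, we characterize the data-race-freedom guarantee, and hence decide it. Finally, comparison becomes undecidable if the weaker model may use inverses.

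## 1 Introduction

A memory model specifies the behaviors of concurrent programs beyond those of Sequential Consistency (SC). A program is *robust* against a model if it has no such behaviors. Conrado, Spengler, Atig and Pavlogiannis [10] recently proved that robustness of a finite-state program is in PSPACE for every prefix-closed model definable in Kleene Algebra with Tests (KAT). One argument thereby replaces a series of model-specific proofs.

The designer of a model needs guarantees for *every* program. A fence discipline should always restore SC. Race-free programs should always be robust. Compiled code should never exhibit an execution that the source language forbids. Such claims are easy to get wrong: the compilation of C11 to POWER had a published correctness proof before counterexamples were found [16, 18]. The method of [10] does not reach these claims. Its width bound grows with the number of threads and locations, and it requires SC as the baseline.

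There are two lines of automation. Memalloy [26] searches for counterexamples up to a given size, so it can refute a claim but cannot establish it. Kater [13] and its extension to intersections [14] reduce claims to language inclusion. They treat relations abstractly, and import selected facts about executions as hypotheses. A successful check is a proof, but a failed check need not correspond to an execution. To our knowledge, no procedure that is complete for actual execution graphs is known for models such as RC11 and POWER. *Can weak memory models be compared exactly?*

**Our contributions.** We answer this question for *coherent* models, in which each location behaves sequentially and read-modify-writes (RMWs) are atomic. A *positive* model is a relational expression with intersection, inverse and transitive closure. A *forward* model forbids a regular set of cycles made of program-order, dependency and communication edges. A *compilation scheme* $\kappa$ replaces each event by a fixed sequence of accesses and fences. Section 2 has the definitions. Non-atomic and mixed-size accesses are excluded throughout.

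**Theorem 1.1.** *Let $A$ be a positive model, $\kappa$ a compilation scheme, and $B$ a forward model or RC11. Deciding whether $\kappa(G)\models A$ implies $G\models B$ for all coherent execution graphs $G$ is EXPSPACE-complete. It is PSPACE-complete under any fixed bound on the intersection width $\mathrm{iw}(A)$. If there is a counterexample, there is one with at most $2^{n^{O(\mathrm{iw}(A))}}$ events, where $n$ is the input size.*

The identity scheme gives plain model comparison. Taking $B=\mathrm{SC}$ decides whether a fence scheme makes all programs robust. Neither model has to be prefix-closed, and both may use dependencies. Appendix A shows that the ten models in the abstract can play either role.

The proof rests on a structural fact. Every counterexample can be unfolded into one whose width is an absolute constant, however many threads and locations it has. This also lets us synthesize models.

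**Theorem 1.2.** *For a positive model $A$ and a scheme $\kappa$, the cycle words that occur in no coherent $G$ with $\kappa(G)\models A$ form an effectively regular language. Hence, given finitely many such pairs $(A_i,\kappa_i)$, there is a strongest forward model for which all the schemes are correct, and it is computable.*

The data-race-freedom (DRF) guarantee is not, on its face, a comparison of two models, since its premise ranges over all SC executions of a program. Unfolding shows that it is equivalent to one.

**Theorem 1.3.** *Consider programs that keep synchronization locations apart from data locations, and use RMWs only on the former. A positive model without dependencies has the DRF guarantee for these programs iff it forbids three explicit families of cycles in all graphs that respect this separation. The guarantee is therefore decidable, within the upper bounds of Theorem 1.1.*

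The restriction on $B$ cannot simply be removed.

**Theorem 1.4.** *It is undecidable whether one positive model implies another. This holds without dependencies, fences or RMWs, and with $\mathsf{po}\cap\mathsf{loc}$ as the only intersection.*

Over arbitrary relational structures, the same implication problem is decidable [20]. So restricting attention to actual executions changes the problem substantially.

## 2 Preliminaries

We write $r;s$, $r^?$, $r^+$, $r^*$ and $r^{-1}$ for the usual operations on relations, and $[X]$ for the identity on $X$.

### 2.1 Execution Graphs

**Types.** The input includes a finite set $\Sigma$ of event *types*, such as "acquire read" or "lwsync", and a finite set $D$ of *dependency names*. Each type denotes a read, a write, an RMW or a fence. The first three are *accesses*. Reads and RMWs are *readers*, and writes and RMWs are *writers*. The words "read" and "write" never refer to an RMW.

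**Graphs.** An *execution graph* $G$ is a finite set of typed events with the following structure.

- The events are partitioned into *threads*, each strictly and totally ordered by $\mathsf{po}$.
- The accesses are partitioned into *locations*, each strictly and totally ordered by $\prec$.
- The two orders agree on events that share both a thread and a location.
- Each $d\in D$ denotes a subset of $\mathsf{po}$.

The *source* of a reader is the last writer before it in $\prec$. A reader without a source sees the initial value. The relation $\mathsf{rf}$ joins each source to its readers. The relations $\mathsf{mo}$ and $\mathsf{fr}$ restrict $\prec$ to writer–writer and reader–writer pairs, respectively, and $\mathsf{loc}$ is the equivalence of sharing a location.

These are exactly the usual graphs that satisfy coherence and atomicity. To obtain $\prec$ from such a graph, linearize $(\mathsf{po}\cap\mathsf{loc})\cup\mathsf{rf}\cup\mathsf{mo}\cup\mathsf{fr}$ on each location. We omit values, which our models do not inspect. We also let

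$$\mathsf{rfe}=\mathsf{rf}\setminus\mathsf{po},\qquad \mathsf{pd}=\mathsf{po}^?;(\mathsf{po}\setminus\mathsf{loc});\mathsf{po}^?.$$

Thus $\mathsf{pd}$ is program order across a fence or a change of location.

### 2.2 Memory Models

**Positive models.** The *base relations* are $\mathsf{po},\mathsf{rf},\mathsf{mo},\mathsf{fr},\mathsf{loc},\mathsf{rfe},\mathsf{pd}$ and the dependencies. A *positive model* is an expression

$$\varphi::=[\tau]\mid b\mid\varphi\cup\varphi\mid\varphi\cap\varphi\mid\varphi;\varphi\mid\varphi^+\mid\varphi^{-1},$$

where $\tau\subseteq\Sigma$ is a test and $b$ is a base relation. We write $G\models\varphi$ if $\varphi$ is irreflexive in $G$. Acyclicity, emptiness and conjunctions of axioms are expressed by $\varphi^+$, $\varphi;\varphi^{-1}$ and union. The *intersection width* [12] is $1$ for tests and base relations. It is the sum over the operands for $\cap$, and their maximum for the other operators.

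**Forward models.** A *step* is one of the following relations:

- $\mathsf{po}$, $\mathsf{po}\cap\mathsf{loc}$, $\mathsf{po}\setminus\mathsf{loc}$, or a dependency;
- $c$, $c\cap\mathsf{po}$ or $c\setminus\mathsf{po}$, for $c\in\{\mathsf{rf},\mathsf{mo},\mathsf{fr}\}$;
- $\mathsf{detour}=\mathsf{po}\cap(\mathsf{mo};\mathsf{rfe})$ or $\mathsf{rdw}=\mathsf{po}\cap(\mathsf{fr};\mathsf{rfe})$.

A step within a thread follows $\mathsf{po}$, and a step within a location follows $\prec$. A *forward model* is built from tests and steps by union, composition and transitive closure, and must allow every one-event graph.

A *cycle word* is a nonempty word $(\sigma_1,a_1)\cdots(\sigma_m,a_m)$ of types and steps. It *occurs* in $G$ if there are events $e_i$ of type $\sigma_i$, not necessarily distinct, with $(e_i,e_{i+1})\in a_i$ and $e_{m+1}=e_1$. A forward model $B$ compiles to a polynomial-size automaton for a set $L(B)$ of cycle words, such that $G\not\models B$ iff a word of $L(B)$ occurs in $G$. This is the usual compilation of regular expressions, remembering $\sigma_1$ for the final tests.

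### 2.3 Compilation

A *scheme* $\kappa$ assigns to each source type a nonempty sequence of target types, its *template*. The template of a fence consists of fences, which may be no-ops. The template of an access consists of fences and one access of the same kind, except that an RMW may instead become a read directly followed by a write. Templates may contain dependencies. A source dependency becomes a set of dependencies between two templates, determined by its name and the types of its ends.

The graph $\kappa(G)$ replaces each event by its template, preserving both orders. A *target* is a pair $T=(A,\kappa)$ with $A$ positive, and $G\models T$ means $\kappa(G)\models A$. We write $T\sqsubseteq B$ if $G\models T$ implies $G\models B$ for all $G$. This is compilation correctness at the level of execution graphs.

## 3 The Width of Counterexamples

In this section we show that it suffices to search for counterexamples of constant width.

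### 3.1 Homomorphisms and Layouts

A *homomorphism* $H\to G$ is a map on events that preserves types and all base relations. It need not be injective, so $H$ may spread one thread or location of $G$ over many.

**Lemma 3.1.** *If $T$ is a target, $G\models T$, and there is a homomorphism $H\to G$, then $H\models T$.*

The *wires* of a graph are its $\mathsf{po}$-successor pairs, its $\prec$-successor pairs, and its dependency edges. A *layout* lists the events on a line. Its *width* is the largest number of wires that pass over a gap between neighboring events.

### 3.2 Unfolding a Cycle

Suppose that a cycle occurs in $G$. We would like to walk along it, and take a fresh thread or location whenever the walk changes thread or location. The result, however, must be an execution graph with no new relations. A reader may need a source that is not on the cycle, and that source may be an RMW that needs a source in turn. Separating a reader from a source in its own thread would create an $\mathsf{rfe}$-edge. The construction below makes these repairs while keeping the width bounded.

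**Positions.** Repeat the cycle periodically in both directions. Consider a step from $e$ to a reader $e'$ on the same location. Starting at $e'$, follow sources backwards for as long as the current event is a reader whose source is strictly after $e$. This gives a possibly empty *source chain*

$$e\prec c_1\xrightarrow{\mathsf{rf}}\cdots\xrightarrow{\mathsf{rf}}c_m\xrightarrow{\mathsf{rf}}e'.$$

Insert the chain between $e$ and $e'$. We obtain a sequence $(e_p)_{p\in\mathbb Z}$ with a period $N$ that corresponds to one turn of the cycle. The positions that were not inserted are *walk positions*.

**Arcs and strands.** An *arc* is a maximal interval of positions whose events share a location. Two positions are *tied* if their events share a thread and

- (T1) they are the two ends of a step, or
- (T2) one is a reader, and the other is the last writer before it in its arc.

A *strand* is a connected component of the ties.

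**The unfolded graph.** The events of $H$ are the positions modulo $N$. Its threads are the strands, its locations are the arcs, and its dependency edges are the dependency steps of the cycle.

**Lemma 3.2.** *If a cycle word $u$ occurs in $G$, then some $H$ has a homomorphism to $G$ and a layout of width at most $8$, in which $u$ occurs on distinct events listed from left to right.*

RC11 needs more work, because it uses $\mathsf{hb}\cap\mathsf{loc}$. A happens-before path may leave a location and return to it much later, and unfolding would separate its ends. We start from a shortest violation and join such ends again.

**Lemma 3.3.** *If $G\not\models\mathrm{RC11}$, then some $H\not\models\mathrm{RC11}$ has a homomorphism to $G$ and a layout of width at most $28$.*

## 4 Execution Graphs as Words

**Codes.** Consider a layout of width at most $28$. Its wires span intervals, so they can be assigned to $28$ *tracks* such that wires over a common gap have different tracks. The *shape* of an event records:

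- whether it is a read, a write, an RMW or a fence;
- for each incident wire, its sort, track and orientation, and the side on which its other end lies;
- a flag for being the target of an $\mathsf{rfe}$-edge;
- a flag for having a $\mathsf{po}$-successor with which it does not share a location.

There is a fixed finite number of shapes. The *code* of the layout has one letter per event, giving its shape, its type, and the names of its outgoing dependency wires. We allow a dependency edge to be listed more than once.

**Marked codes.** In a *marked code*, some letters also carry a step. Their events, from left to right and back to the first, must form an occurrence of the cycle word that their types and marks spell. A dependency mark specifies the wire it uses.

**Lemma 4.1.** *The codes, and the marked codes, are recognized by automata whose number of states is an absolute constant.*

## 5 An Automaton for Recognizing Counterexamples

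### 5.1 Recognizing Consistency

A base relation can be followed along a code by a small two-way automaton. Intersections are handled by a product in which each component may run a loop on its own. A one-way automaton then guesses and verifies all loops at all positions.

**Lemma 5.1.** *Let $T=(A,\kappa)$ be a target of size $n$. There are nondeterministic automata that accept a code of $H$ iff $H\models T$, and iff $H\not\models T$, respectively. Their states can be stored, and their transitions checked, in space $n^{O(\mathrm{iw}(A))}$.*

### 5.2 The Complexity of Comparison

By Lemmas 3.1 and 3.2, a cycle word occurs in a graph satisfying $T$ iff it is spelled by a marked code of such a graph. For forward $B$, we therefore have

$$T\not\sqsubseteq B\iff\text{some marked code of a graph satisfying }T\text{ spells a word of }L(B).$$

The right-hand side is the nonemptiness of a product of three automata. For RC11, we use Lemma 3.3 and both parts of Lemma 5.1. Appendix C derives Theorems 1.1 and 1.2 in this way, and proves the lower bounds.

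## 6 Robustness of Race-Free Programs

In this section $D=\emptyset$. Fix a set $S$ of *synchronizing* access types that contains all RMW types.

**Programs.** As in [10], a program has finitely many finite-state threads with reads, writes, compare-and-swap (CAS), fences and branches. Memory initially holds $0$. Every location is either a *synchronization location*, accessed only with types in $S$, or a *data location*, accessed only with types outside $S$. A failed CAS emits a read with a type in $S$. An *execution* is a graph whose threads are possibly incomplete runs of the program's threads, with each reader seeing the value of its source. A graph is *separated* if no location mixes types in $S$ with types outside $S$.

**The guarantee.** Let $\mathsf{hb}_S=(\mathsf{po}\cup[S];\mathsf{rf};[S])^+$. A program is *race-free* if, in each of its SC executions, any two accesses to a data location, one of them a write, are ordered by $\mathsf{hb}_S$. A model $A$ has the *DRF guarantee* if every $A$-consistent execution of every race-free program is SC. Define the forward model

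$$\mathrm{DRF}_S=(\mathsf{po}\cup\mathsf{rf})^+\ \cup\ \mathsf{hb}_S;(\mathsf{mo}\cup\mathsf{fr})\ \cup\ \big([S];(\mathsf{po}\cup\mathsf{rf}\cup\mathsf{mo}\cup\mathsf{fr});[S]\big)^+.$$

**Lemma 6.1.** *A positive model $A$ has the DRF guarantee iff every separated $G\models A$ satisfies $\mathrm{DRF}_S$.*

Sufficiency follows the classical argument [1, 6, 16]. For necessity, we unfold an allowed cycle. This discards enough of the surrounding graph that the result is an execution of a race-free program.

Separation is the irreflexivity of $[S];\mathsf{loc};[\Sigma\setminus S];\mathsf{loc}$, so it can be added to $A$. Theorem 1.3 now follows from Theorem 1.1.

## 7 Undecidability with Inverses

We prove Theorem 1.4 by a reduction from Post's Correspondence Problem [23]. An instance consists of pairs $(u_i,v_i)$, $i\in I$, of nonempty words over $\Gamma$. It is undecidable whether some nonempty sequence of indices has $u_{i_1}\cdots u_{i_m}=v_{i_1}\cdots v_{i_m}$.

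**Links.** We use two write types, $\mathit{end}$ and $\mathit{mid}$, and a read type $\rho_s$ for each symbol $s\in\Gamma\uplus I\uplus\{f,g\}$. We let $s$ also denote the relation

$$\mathsf{rf};[\rho_s];(\mathsf{po}\cap\mathsf{loc});[\rho_s];\mathsf{rf}^{-1}$$

between writes, and we read words as compositions. Since $\mathsf{mo}$ is total on each location, $\mathsf{ne}=\mathsf{mo}\cup\mathsf{mo}^{-1}$ expresses that two writes on a location differ. Write $\langle r\rangle$ for $r;r^{-1}$.

**The models.** Let $A$ be the union of the following expressions, over all symbols $s$, distinct letters $a,b\in\Gamma$, and indices $i$.

1. $s$, $\ s;\mathsf{ne};s^{-1}$ and $s^{-1};\mathsf{ne};s$.
2. $\langle a\rangle;\langle b\rangle$.
3. $i;f;\mathsf{ne};(f;u_i)^{-1}$ and $i;g;\mathsf{ne};(g;v_i)^{-1}$.
4. $[\mathit{end}];f;\mathsf{ne};g^{-1}$.

Let

$$B=[\mathit{end}];\Big(\bigcup_{i\in I}\langle f;u_i\rangle;\langle g;v_i\rangle;i\Big)^+;[\mathit{end}];\langle f\rangle;\langle g\rangle;\mathsf{mo}^{-1}.$$

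**Lemma 7.1.** *Some graph satisfies $A$ and violates $B$ iff the instance has a solution. In that case, one location suffices.*

With one location, $\mathsf{po}\cap\mathsf{loc}$ is just $\mathsf{po}$. So comparison is also undecidable for the KAT expressions with inverse of [10], once the number of threads is unbounded. The two models are artificial, and in particular they reject some SC graphs.

## 8 Related Work

**Comparing models.** The closest work is Kater [13] and its extension [14], which introduced language inclusion as a tool for memory-model metatheory and verified real compilation schemes with it. Our contribution is completeness over execution graphs. Theorem 1.2 describes all cycles that a model rules out, including those whose exclusion depends on the totality of the orders or on the sources of reads. Mador-Haim et al. [17] bound the size of distinguishing litmus tests for a restricted class of store-atomic models. Memalloy [26] handles richer models up to a bound, and Porthos [22] compares models on one bounded program. Lahav et al. [15] identified by hand the strongest model that the release/acquire scheme for POWER implements.

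**Cycles and races.** Describing weak behaviors by cycles goes back to Shasha and Snir [24], and generating litmus tests from cycles to Alglave et al. [3]. Lemma 3.2 is a completeness result for such tests, extended with source chains. The conflict between load buffering and guarantees stated on single executions is studied by Batty et al. [5]. It is behind the first axiom of $\mathrm{DRF}_S$.

**Width and automata.** We follow [9, 10] in bounding the width of witnesses, and [10] in encoding them as words. Passing to a homomorphic preimage is standard in query containment [8] and in the positive calculus of relations [20], where the preimage need not be an execution graph. The treatment of intersections by loops follows Göller et al. [12], and the tables in Appendix C follow Shepherdson [25].

## 9 Conclusion

Checking that a positive model implies a forward model or RC11 reduces to graphs of constant width. This gives exact procedures for model comparison and compilation correctness, a synthesis procedure, and a characterization of the DRF guarantee. The results do not cover incoherent models such as OCaml's, or the Linux kernel model. We have not implemented the procedures. Extending them to program transformations that add or remove accesses is a natural next problem.

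## A Memory Models as Positive and Forward Expressions

Coherence and atomicity are built into our graphs. Initialization events lie on no cycle of the models below, so they can be omitted. Typing conditions on dependencies are emptiness constraints, which can be added to $A$. Control dependencies are closed under $\mathsf{po}$ by writing $\mathsf{ctrl};\mathsf{po}^?$.

**SC, TSO, PSO, RA, SRA and RC20.** We take the definitions of [10]. The read-coherence axiom of RA and SRA is the irreflexivity of $\mathsf{hb};\mathsf{fr}$. In this form, all six models are both positive and forward.

**RMW pairs.** IMM, POWER and Armv8 represent an RMW by a read and a write joined by a dependency $\mathsf{rmw}$. As targets, they use a scheme that splits RMWs. A forward model on split graphs is also forward on unsplit graphs. Its automaton remembers the current half, and a step from the read half to its own write half becomes silent. Every other step becomes the corresponding step between whole events.

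**IMM** [21] is built from tests, dependencies, $\mathsf{po}$, $\mathsf{po}\cap\mathsf{loc}$, $\mathsf{rf}$, $\mathsf{rf}\cap\mathsf{po}$, $\mathsf{rfe}$, $\mathsf{mo}$, $\mathsf{fr}$ and $\mathsf{detour}$. It is positive and forward. The first edge of a $\mathsf{detour}$ or $\mathsf{rdw}$ is automatically external, so our definitions of these relations match the usual ones.

**POWER** [4] defines $\mathsf{ppo}$ recursively. The least solution consists of the nonempty paths of an automaton with transitions $\mathsf{ii}_0:i\to i$, $\mathsf{ci}_0:c\to i$ and $\mathsf{cc}_0:c\to c$, and a silent move $i\to c$. So the model is forward.

For positivity, replace the external $\mathsf{fr}$ by $\mathsf{fr}$ in the axiom that $\mathsf{fre};\mathsf{prop};\mathsf{hb}^*$ is irreflexive. An internal $\mathsf{fr}$-edge lies in $\mathsf{ppo}\subseteq\mathsf{hb}$. A cycle through it would put a write on a loop of $\mathsf{prop};\mathsf{hb}^*$, hence on a loop of $\mathsf{prop}$, which the propagation axiom already forbids.

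**Armv8** [2] requires acyclicity of a relation $\mathsf{ob}$ that contains $\mathsf{rfe}$, the external parts of $\mathsf{mo}$ and $\mathsf{fr}$, and all $(\mathsf{po}\cap\mathsf{loc})$-edges into writes. So it contains all of $\mathsf{mo}$ and $\mathsf{fr}$. Its local-read-successor relation lies between $\mathsf{rf}\cap\mathsf{po}$ and $(\mathsf{rf}\cap\mathsf{po})\cup\mathsf{mo};\mathsf{rfe}$, and can therefore be replaced by $\mathsf{rf}\cap\mathsf{po}$. The result is positive and forward.

**RC11** [16], with single-event RMWs as in [10], uses the following relations. Here $\mathsf{Wr}$ and $\mathsf F$ are the writers and fences, $\mathsf{sc}$ is the set of SC events, and $\mathsf{rel}$ and $\mathsf{acq}$ mean at least release and at least acquire.

$$\begin{aligned}
\mathsf{sw}&=[\mathsf{rel}];([\mathsf F];\mathsf{po})^?;[\mathsf{Wr}];(\mathsf{po}\cap\mathsf{loc})^?;[\mathsf{Wr}];\mathsf{rf}^+;(\mathsf{po};[\mathsf F])^?;[\mathsf{acq}]\\
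\mathsf{hb}&=(\mathsf{po}\cup\mathsf{sw})^+\qquad\qquad\mathsf{eco}=(\mathsf{rf}\cup\mathsf{mo}\cup\mathsf{fr})^+\\
\mathsf{scb}&=\mathsf{po}\cup(\mathsf{po}\setminus\mathsf{loc});\mathsf{hb};(\mathsf{po}\setminus\mathsf{loc})\cup(\mathsf{hb}\cap\mathsf{loc})\cup\mathsf{mo}\cup\mathsf{fr}\\
\mathsf{psc}&=([\mathsf{sc}]\cup[\mathsf F_{\mathsf{sc}}];\mathsf{hb}^?);\mathsf{scb};([\mathsf{sc}]\cup\mathsf{hb}^?;[\mathsf F_{\mathsf{sc}}])\ \cup\ [\mathsf F_{\mathsf{sc}}];(\mathsf{hb}\cup\mathsf{hb};\mathsf{eco};\mathsf{hb});[\mathsf F_{\mathsf{sc}}]
\end{aligned}$$

The axioms are the irreflexivity of $\mathsf{hb};\mathsf{eco}^?$, of $(\mathsf{po}\cup\mathsf{rf})^+$, and of $\mathsf{psc}^+$.

No event shares a location with both ends of a $(\mathsf{po}\setminus\mathsf{loc})$-edge. Hence $\mathsf{pd}=(\mathsf{po}\setminus\mathsf{loc});\mathsf{po}^?=\mathsf{po}^?;(\mathsf{po}\setminus\mathsf{loc})$. The second term of $\mathsf{scb}$ thus equals $\mathsf{pd};\mathsf{hb};\mathsf{pd}$, and RC11 is positive.

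## B Proofs of Section 3

### B.1 Homomorphisms

A *slot* is a position in the template of a type. The events of $\kappa(G)$ are pairs $(e,s)$ of an event and a slot of its type.

**Lemma B.1.** *For each target base relation $b$ and slots $s,s'$, there is an intersection-free positive expression $\psi$ of polynomial size such that, in every $G$, the events $(e,s)$ and $(e',s')$ are $b$-related iff $(e,e')\in\psi$.*

*Proof.* Whether two slots of one event are related depends only on its template, and we include the identity in $\psi$ accordingly. For distinct events, we use the following expressions.

- For $\mathsf{po}$, use $\mathsf{po}$.
- For $\mathsf{rf},\mathsf{rfe},\mathsf{mo},\mathsf{fr}$ and $\mathsf{loc}$, use the same relation if the slots are accesses of the appropriate kinds, and $[\emptyset]$ otherwise.
- For a dependency, use the union of the source dependencies that produce it.
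- For $\mathsf{pd}$, use $\mathsf{po}$ if a fence occurs at or after $s$, or at or before $s'$, in the respective template. Otherwise use $\mathsf{pd}\cup\mathsf{po};[X];\mathsf{po}$, where $X$ contains the types whose templates have a fence. ∎

*Proof of Lemma 3.1.* By induction on expressions, a homomorphism $h$ preserves every positive expression. By Lemma B.1, $(e,s)\mapsto(h(e),s)$ is then a homomorphism $\kappa(H)\to\kappa(G)$. It maps any loop of $A$ in $\kappa(H)$ to a loop of $A$ in $\kappa(G)$. ∎

Both unfoldings use the next criterion. Let $h$ map a finite set $H$ to the events of $G$, and pull back the types. Partition $H$ into threads, and its accesses into locations, such that $h$ maps each part injectively into a thread, respectively a location, of $G$. Pull back both orders. As dependencies, take any pairs within threads whose images are dependencies of the same name. The orders agree because they do in $G$, so $H$ is an execution graph.

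**Lemma B.2.** *The map $h$ is a homomorphism if the following hold.*

- *(H1) If a reader $e'$ directly follows $e$ on a location of $H$, no writer of $G$ lies strictly between $h(e)$ and $h(e')$ in $\prec$.*
- *(H2) If the images of the ends of an $\mathsf{rf}$-edge share a thread, so do its ends.*
- *(H3) If the images of two $\mathsf{po}$-consecutive events share a location, so do the events.*

*Proof.* The relations $\mathsf{po},\mathsf{mo},\mathsf{fr},\mathsf{loc}$ and the dependencies are preserved by construction. Let $w$ be the source of $r$ in $H$. All events strictly between them on their location are reads. By (H1), no writer lies strictly between $h(w)$ and $h(r)$, so $\mathsf{rf}$ is preserved. By (H2), so is $\mathsf{rfe}$. A $\mathsf{pd}$-edge spans two $\mathsf{po}$-consecutive events that do not share a location. By (H3), their images do not either. ∎

### B.2 Forward Cycles

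*Proof of Lemma 3.2.* We use the construction of Section 3.2. Events strictly increase in $\prec$ along an arc.

*Strands increase.* Call a gap $(r,r+1)$ a *boundary* if it is not inside an arc. Every tie either lies within an arc or joins the two ends of a boundary. Hence:

> (∗) A strand with members on both sides of a boundary contains both ends of that boundary, and they are tied by a step.

So two consecutive members of a strand either share an arc, or are the ends of a step whose events do not share a location. In both cases their events increase in $\mathsf{po}$.

It follows that $p\mapsto e_p$ is injective on each arc and each strand. In particular, none of them contains two positions that are congruent modulo $N$. Both partitions are invariant under shifting by $N$, so $H$ is well defined and fits the setting of Lemma B.2.

*The map is a homomorphism.* Let $p,p+1$ lie in an arc, with $e_{p+1}$ a reader. Either $e_p$ is its source, or the search for sources stopped at $e_{p+1}$. In the latter case, it has no source strictly after $e_p$. This gives (H1). The ties (T2) give (H2), and the description of consecutive members gives (H3).

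*The word occurs.* The ends of a step share a thread in $H$ iff their events do in $G$, and likewise for locations. Their order is inherited from $G$. This handles $\mathsf{po}$, $\mathsf{mo}$, $\mathsf{fr}$ and their restrictions. Dependency steps are included by definition. Nothing is inserted on an $\mathsf{rf}$-step, so its ends are adjacent in their arc. On a $\mathsf{detour}$- or $\mathsf{rdw}$-step, the external source is inserted directly before the reader, and it remains external.

*The width.* Fix a gap of $\mathbb Z$. At most one location wire and one dependency wire pass over it. A strand has at most one wire over the gap, and has one only if one of its ties passes over the gap. There is at most one such tie of kind (T1), and all such ties of kind (T2) share their writer. So at most four wires pass over each gap.

List the positions $1,\dots,N$, with the first event of the cycle at position $1$. Each wire of $H$ has a copy whose left end is in this range. At most four of these copies leave the range, since they pass over $(N,N+1)$. The width is therefore at most $8$. ∎

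### B.3 RC11

*Proof of Lemma 3.3.* The first two axioms of RC11 are forward, so Lemma 3.2 applies if one of them fails. Assume that both hold, and that $\mathsf{psc}$ has a cycle.

Sort each maximal block of $\prec$-consecutive reads by a linear extension of $\mathsf{hb}$. This changes no base relation. If $e'\prec e$ are not in a common block, then $(e',e)\in\mathsf{eco}$. Since $\mathsf{hb};\mathsf{eco}^?$ is irreflexive, we now have $\mathsf{hb}\cap\mathsf{loc}\subseteq{\prec}$.

*A shortest violation.* Expand a $\mathsf{psc}$-cycle into steps, following the definitions, and choose the cycle and expansion with the fewest steps. A *bridge* is the expansion of an $\mathsf{scb}$-edge of the form $\mathsf{hb}\cap\mathsf{loc}$. It is a sequence of $\mathsf{po}$-edges and $\mathsf{sw}$-edges, whose endpoints we call *joints*. Different bridges share no step.

Suppose that a step of a bridge, other than an $\mathsf{rf}$-step, enters a read $b$. We claim two facts.

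**(F1)** *The step is a $\mathsf{po}$-edge between joints, and it ends the bridge.*

Inside $\mathsf{sw}$, only $\mathsf{rf}$-steps enter reads. No $\mathsf{sw}$-edge starts at a read, so a further edge of the bridge would be a $\mathsf{po}$-edge, and the two could be merged.

**(F2)** *The next step leaves the location of $b$, and does not begin a bridge.*

Let the bridge start at $a$. What follows $b$ is either the suffix $\mathsf{hb};[\mathsf F_{\mathsf{sc}}]$ of the same $\mathsf{psc}$-edge, or the $\mathsf{scb}$-edge of the next one. In the latter case the two $\mathsf{psc}$-edges are distinct, as $a\neq b$. If (F2) fails, there are three possibilities, and each shortens the expansion.

- A bridge begins at $b$. It begins with a $\mathsf{po}$-edge. Concatenate the bridges and merge the two $\mathsf{po}$-edges.
- A $\mathsf{po}$-edge leads to some $b'$ on the same location. Merge the two $\mathsf{po}$-edges and end the bridge at $b'$.
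- An $\mathsf{fr}$-edge leads to $b'$. Then $a\prec b'$, so one step of $\mathsf{mo}\cup\mathsf{fr}$ replaces the bridge and this edge.

*Chords.* Form the positions, arcs and strands of this cycle as in Section 3.2. Consider a bridge with ends on a location $x$. A *chord* is a pair $p<q$ of consecutive visits of its walk to $x$ that are not the ends of one step. No position strictly between them is on $x$. So $(p,p+1)$ and $(q-1,q)$ are boundaries.

The only steps of $\mathsf{sw}$ that do not stay on a location are an initial step from a fence and a final step to a fence. Hence $p+1$ and $q-1$ are joints. This gives $(e_p,e_q)\in\mathsf{hb}$, and so $e_p\prec e_q$. If $e_p$ and $e_q$ share a thread, then minimality makes these joints equal or one step apart. Therefore:

**(F3)** *If $e_p$ and $e_q$ share a thread, then $p$ and $q$ share a strand.*

By (F1) and (F2), we also have:

**(F4)** *If $e_q$ is a read, then $q$ is alone in its arc and no chord starts at $q$.*

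Let $w$ be the last writer position in the arc of $p$, if there is one. The *zone* of the chord extends from $w$ to $q$, or from $p$ to $q$ if there is no $w$. Every chord ends at the start of an arc, so zones overlap only at endpoints. The positions after $w$ up to $p$ are reads joined by steps in $\mathsf{po}$. Thus either $w$ is in the strand of $p$, or $e_w$ and $e_p$ are in different threads and, by (∗), $w$ is last in its strand.

*Splicing.* For each chord, add new positions for the source chain $c_1,\dots,c_m$ of $e_q$ after $e_p$. Join the arc of $p$, this chain, and the arc of $q$ into one location. Cut the sequence $w,c_1,\dots,c_m,q$ into maximal *runs* whose events share a thread, omitting $w$ if it does not exist. Tie the members of each run.

The joined locations increase in $\prec$, and (H1) holds as before. By (F4), an arc that starts a chord and contains no writer does not end another chord. Also, no reader after $q$ in its arc gains a source. So all new $\mathsf{rf}$-edges join neighbors in the sequences just cut, and (H2) holds. It remains to verify injectivity on strands, (H3), and the width.

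*Old members still increase.* Two old strands merge only if one run contains both $w$ and $q$. By (F3), $e_p$ is then in another thread. So $w$ is last in its strand, and by (∗) the strand of $q$ starts at some position $s$ with $p<s<q$.

We claim that $s$ is a walk position. Otherwise it was inserted on a step from $r'$ to $r$, with $p<r'<s<r<q$. This is not an $\mathsf{rf}$-step, so it lies in $\mathsf{po}$, and by (F1) the reader $e_r$ is an RMW. Every tie over the gap before $r$ therefore ends at $r$. The strand extends from $s$ to $q$, so it contains $r$, and hence $r'$. This contradicts the choice of $s$.

Now $(e_w,e_p)\in\mathsf{rf}$ and $(e_p,e_s)\in(\mathsf{po}\cup\mathsf{rf})^+$. As $\mathsf{po}\cup\mathsf{rf}$ is acyclic, $e_w$ precedes $e_s$ in $\mathsf{po}$. So the old members of every final strand increase with their positions.

*New members stay within their zone.* A run without $w$ and $q$ is a strand of its own. Suppose that a strand with old members receives chain events in a zone. By (∗) and the description of merges, the following hold.

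- If it has an old member at or after $q$, it contains $q$, and the chain events precede $e_q$ in $\mathsf{po}$.
- If it has an old member at or before the start of the zone, it contains $w$ or $p$, and the chain events follow that event in $\mathsf{po}$.

The chain events thus differ from all members outside the zone, including those added in other zones. They also differ from the old members inside the zone, as none of these is on $x$ strictly between $e_p$ and $e_q$. This proves injectivity.

For the same reasons, any newly consecutive pair of a strand lies in one zone and involves $w$ or a chain event. All positions of the zone that are on $x$ belong to the joined location. This gives (H3).

Take the quotient modulo the period. By Lemma B.2, the resulting graph $H$ has a homomorphism to $G$. All steps of the cycle survive, and the ends of each bridge now share a location. Hence $\mathsf{psc}$ has a cycle in $H$.

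*The width.* Place each chain event that joins an old strand inside the zone, so that the strand is listed in $\mathsf{po}$ order. Place the others directly after $p$, in chain order. The chain then has at most three parts, each listed from left to right: the part in the first run, the part in the last run, and the rest.

Over any gap of the zone, this adds at most three location wires within parts and four that connect the parts with each other and with $p$ and $q$. It adds at most three thread wires, for the strands of $w$ and $q$ and one new strand. So at most $14$ wires pass over each gap. Cutting out one period at most doubles this number. ∎

## C Proofs of Sections 4 and 5

*Proof of Lemma 4.1.* A wire that leaves a position to the right ends at the next position with a wire on the same track to its left. So wires are definable in monadic second-order logic over the word of shapes. Since this logic expresses transitive closure, it also defines $\mathsf{po}$, $\prec$, and all steps, with a dependency step specified by its wire.

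One fixed sentence can therefore state that:

- wire ends match;
- thread wires form disjoint directed paths, and so do location wires, on accesses only;
- the two orders agree, and dependency wires lie in $\mathsf{po}$;
- the flags, and the marks if present, are correct.

By Büchi's theorem [7], such a sentence defines a regular language. The remaining conditions concern types and dependency names, and are checked within single letters. ∎

*Proof of Lemma 5.1.* A *walker* is a finite automaton whose transitions move one position left, move one position right, or stay in place under a guard. A guard either tests the current letter, or asks whether a previously constructed walker has a *loop* between two given states, i.e., a run from the current position back to itself. A walker defines the pairs of positions joined by a run from its initial to its final state.

*Base relations.* A walker follows a wire by remembering its track. Let $t$ and $\ell$ denote thread and location wires. Then $\mathsf{po}=t^+$ and ${\prec}=\ell^+$, which gives $\mathsf{mo}$ and $\mathsf{fr}$. On accesses, $\mathsf{loc}=(\ell\cup\ell^{-1})^*$. An $\mathsf{rf}$-edge is an $\ell$-path from a writer to a reader whose interior consists of reads. The two flags give $\mathsf{rfe}$ and $\mathsf{pd}$.

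To account for $\kappa$, expand the code by repeating each letter once per slot of its template, tagged with that slot. By Lemma B.1, each base relation of $\kappa(H)$ has a polynomial-size walker on the expanded word. It remembers its slot, guesses the final slot, and simulates the walker for $\psi$ on whole blocks.

*Operators.* Union, composition and transitive closure are handled as for ordinary automata. For inverse, reverse all transitions, exchange left with right, and exchange the initial and final states.

For intersection, take the product of the state sets. The components may move left together or right together. In addition, either component may change state in place, guarded by the existence of the corresponding loop in its own walker. A product run clearly yields two runs with the same endpoints.

Conversely, cut a run from $i$ to $j\ge i$ at its last visits to $i,\dots,j-1$. It decomposes into loops at $i,\dots,j$, separated by single right moves. Any two such runs can be synchronized in the product. The case $j<i$ is symmetric. By induction, the walker for $A$ has $n^{O(\mathrm{iw}(A))}$ states.

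*Computing loops.* Consider a walker on a word of length $m$. Let $\mathit{left}$ and $\mathit{right}$ be its move relations on states, and $\mathit{St}_i$ its enabled stay transitions at position $i$. Its excursions to the left and to the right of a position satisfy

$$\begin{aligned}
L_1&=\emptyset,&L_{i+1}&=\mathit{left};(\mathit{St}_i\cup L_i)^*;\mathit{right},\\
R_m&=\emptyset,&R_{i-1}&=\mathit{right};(\mathit{St}_i\cup R_i)^*;\mathit{left}.
\end{aligned}$$

Its loops at $i$ are $(\mathit{St}_i\cup L_i\cup R_i)^*$.

The one-way automaton guesses these tables at each position, for the walker of $A$ and for all operands of intersections. It checks the equations between neighboring positions and at both ends. The equations have a unique solution, by induction on the order in which the walkers were built. So the automaton knows exactly whether some position has a loop of $A$ from the initial to the final state, and can accept on either answer.

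The tables have size $n^{O(\mathrm{iw}(A))}$. To read an unexpanded code, the automaton processes one block per letter. ∎

*Proof of Theorem 1.1.*

*Upper bounds.* For forward $B$, take the product of the automaton for marked codes, the automaton for $H\models T$, and the automaton for $L(B)$, which reads the marked letters. An accepted word describes a counterexample. Conversely, Lemmas 3.2 and 3.1 turn any counterexample into an accepted word.

For RC11, use unmarked codes, and replace the third automaton by the one for $H\not\models\mathrm{RC11}$ from Lemma 5.1. Completeness now follows from Lemmas 3.3 and 3.1.

In both cases, nonemptiness is decided on the fly in nondeterministic space $n^{O(\mathrm{iw}(A))}$. Savitch's theorem gives the upper bounds, as $\mathrm{iw}(A)\le n$. A shortest accepting run repeats no state, which bounds the size of the counterexample.

*Lower bounds.* Universality is PSPACE-complete for regular expressions [19], and EXPSPACE-complete for regular expressions with intersection [11]. Membership of the empty word is easy to test, so deciding $D^+\subseteq L(\alpha)$ for an expression $\alpha$ over $D$ is equally hard. Read $\alpha$ as a relational expression, use the identity scheme, and let

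$$A=\alpha;\mathsf{rfe};\mathsf{po};\mathsf{rfe},\qquad B=\Big(\bigcup_{d\in D}d\Big)^+;\mathsf{rfe};\mathsf{po};\mathsf{rfe}.$$

The ends of any path that spells a word of $L(\alpha)$ are related by $\alpha$. So $D^+\subseteq L(\alpha)$ implies $A\sqsubseteq B$.

Conversely, let $u\in D^+\setminus L(\alpha)$. Take a thread of $|u|$ reads followed by a write, all on distinct locations, whose consecutive dependencies spell $u$. A second thread reads from that write, and then performs a write that is the source of the first read. This graph violates $B$. In it, $\alpha$ relates two events of the first thread iff the factor of $u$ between them lies in $L(\alpha)$. It does not relate the two events of the second thread. So the graph satisfies $A$. ∎

*Proof of Theorem 1.2.* The marked codes of graphs satisfying $T$ form a regular language. Erase the unmarked letters, and keep only the type and step of the others. By Lemmas 3.1 and 3.2, this yields exactly the cycle words that occur in graphs satisfying $T$. Its complement among cycle words, $F(T)$, is therefore effectively regular.

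Given targets $T_1,\dots,T_r$, take a regular expression for $\bigcap_iF(T_i)$, and replace each letter $(\sigma,a)$ by $[\sigma];a$. This gives a forward model $B^*$ with $T_i\sqsubseteq B^*$ for all $i$. Any forward $B$ with this property has $L(B)\subseteq\bigcap_iF(T_i)$. So every graph satisfying $B^*$ satisfies $B$. ∎

## D Proofs of Section 6

*Proof of Lemma 6.1.*

*Sufficiency.* Executions of programs are separated. So it suffices to show that a race-free program has no non-SC execution satisfying $\mathrm{DRF}_S$. Suppose that $G$ is a smallest such execution.

By the first axiom, some event $b$ has no outgoing $\mathsf{po}$- or $\mathsf{rf}$-edge. Removing it leaves an execution $G'$ that satisfies $\mathrm{DRF}_S$, and is therefore SC. So every cycle of $\mathsf{po}\cup\mathsf{rf}\cup\mathsf{mo}\cup\mathsf{fr}$ in $G$ passes through $b$, and leaves it by an edge of $\mathsf{mo}\cup\mathsf{fr}$ to a writer $c$.

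Suppose that $b$ is on a data location. Execute its instruction at the end of $G'$, placing the new event last in $\prec$. This is an SC execution, so $c$ precedes the new event in $\mathsf{hb}_S$. The last edge of that path is in $\mathsf{po}$, so $(c,b)\in\mathsf{hb}_S$ in $G$ too. This violates the second axiom.

So $b$ is on a synchronization location. Every edge of $\mathsf{rf}\cup\mathsf{mo}\cup\mathsf{fr}$ on a data location then lies in $G'$. As $G'$ is SC and has no race, the edge lies in $\mathsf{hb}_S$. Replace these edges of the cycle by $\mathsf{hb}_S$-paths, and merge consecutive $\mathsf{po}$-edges. The result violates the third axiom.

*Necessity.* Let $G\models A$ be separated and violate $\mathrm{DRF}_S$. Take a cycle with the fewest steps that violates one of the axioms, and unfold it into $H$. Then $H$ is separated, satisfies $A$, and is not SC.

Build a program $P_H$ with the threads and locations of $H$, and one instruction per event. Every writer writes its own nonzero value. Every reader expects the value of its source in $H$, or $0$ if it has none, and its thread stops if it sees another value. An RMW is a CAS with that expected value. Then $H$ is an execution of $P_H$. It remains to show that $P_H$ is race-free.

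In an SC execution of $P_H$, call an event *faithful* unless it is a reader that sees an unexpected value. Only faithful events write, and an instruction is reached only if its $\mathsf{po}$-predecessors were faithful. As values are unique, every $(\mathsf{po}\cup\mathsf{rf})$-path of $H$ that ends in a faithful event is reproduced in the execution. We distinguish three cases.

- *All events of the cycle are in $S$.* Then $H$ has no data access, and there is no race.
- *The cycle violates the first axiom.* It has no two consecutive $\mathsf{po}$-steps, so each $\mathsf{po}$-step ends at a writer. Writers on data locations are not readers, so nothing is inserted on a data location. Every data write of $H$ thus lies on the $(\mathsf{po}\cup\mathsf{rf})$-cycle. An SC execution cannot reproduce this cycle, so it contains no data write.
- *The cycle violates the second axiom on a data location.* It consists of an $\mathsf{hb}_S$-path from a data write $a$ to a data access $b$, and one step back to $a$. By minimality, all interior events of the path are in $S$. So $a$ and $b$ are the only data accesses of $H$. The path enters $b$ by $\mathsf{po}$. Whenever the instruction of $b$ executes, the preceding event of the path is faithful, and so $a$ precedes $b$ in $\mathsf{hb}_S$.

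These cases are exhaustive, so $A$ lacks the DRF guarantee. ∎

## E Proofs of Section 7

*Proof of Lemma 7.1.*

*Soundness.* Let $G\models A$. By coherence, each link $s$ stays on one location and never goes backwards in $\mathsf{mo}$. By (1), it is an injective partial function that moves strictly forward in $\mathsf{mo}$. Hence, for a composition $r$ of links, $\langle r\rangle$ is the identity on the domain of $r$. By (2), each write has at most one outgoing link labeled by a letter. So two letter paths with the same ends spell the same word.

A violation of $B$ gives writes $x_0\xrightarrow{i_1}x_1\cdots\xrightarrow{i_m}x_m$, where $m\ge1$ and $x_0,x_m$ have type $\mathit{end}$. Both $f$ and $g$ are defined at every $x_j$, and both $f;u_{i_j}$ and $g;v_{i_j}$ are defined at $x_{j-1}$.

By (3), the word $u_{i_j}$ leads from $f(x_{j-1})$ to $f(x_j)$, and $v_{i_j}$ leads from $g(x_{j-1})$ to $g(x_j)$. By (4), $f$ and $g$ agree at $x_0$ and at $x_m$. Hence $u_{i_1}\cdots u_{i_m}=v_{i_1}\cdots v_{i_m}$.

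*Completeness.* Let $i_1,\dots,i_m$ be a solution, spelling $a_1\cdots a_k$. One thread performs writes $x_0,\dots,x_m,y_0,\dots,y_k$, in this order, on a single location. Only $x_0$ and $x_m$ have type $\mathit{end}$. We create the links

$$x_{j-1}\xrightarrow{i_j}x_j,\qquad y_{j-1}\xrightarrow{a_j}y_j,\qquad x_j\xrightarrow{f}y_{|u_{i_1}\cdots u_{i_j}|},\qquad x_j\xrightarrow{g}y_{|v_{i_1}\cdots v_{i_j}|}.$$

For each link labeled $s$, add a fresh thread with two reads of type $\rho_s$, whose sources are the ends of the link. All links go forward in $\mathsf{mo}$, so this is an execution graph, and it has exactly the listed links.

The words $u_i$ and $v_i$ are nonempty, so $f$ and $g$ are injective. The expressions in (1)–(3) are irreflexive by construction, and the one in (4) because the sequence is a solution. The path $x_0,\dots,x_m$, followed by $\mathsf{mo}^{-1}$ back to $x_0$, violates $B$. ∎
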